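# Generalized Bayes Factors for Nonsmooth Index Criteria in Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hong and Preston (2005) showed that, with a fixed number of parameters, the generalized Bayes factor of a possibly nonsmooth criterion agrees with its Laplace approximation. This paper gives an expansion to every order and lets the number of parameters $d$ be as large as $T^{1-\eta}$, for any $\eta>0$. The data are i.i.d., and the criterion is a Lipschitz function of a fixed number of linear indices with nondegenerate sub-Gaussian regressors. Identification, a smooth prior and some smoothness in conditional mean are assumed. The criterion itself may be nondifferentiable, nonconcave and misspecified. With $L$ correction terms, the error in the log Bayes factor vanishes whenever $d\le T^a$ with $a<(L+1)/(L+5)$. The approximation can be computed from the sample and one quasi-posterior draw.

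*JEL Classification:* C11; C14; C52
*Keywords: Generalized Bayes factor, Laplace approximation, Many regressors, Quantile regression, BIC*

## 1 Introduction

Empirical models often contain many regressors, and they are often fitted with criteria that have kinks, such as the check function of quantile regression. Comparing such models by posterior odds requires the generalized Bayes factor

$$BF=\int_{\mathcal B} e^{\hat Q(\beta)}\pi(\beta)\,d\beta ,$$

where $\hat Q$ is a criterion based on $T$ observations and $\pi(\cdot)$ is a prior density on $\mathcal B\subset\mathbb R^d$. Theorem 1 of Hong and Preston (2005) states that

$$\log BF=\hat Q(\hat\beta)+\log\pi(\beta_0)-\frac d2\log\frac T{2\pi}-\frac12\log\det J+o_p(1). \tag{1.1}$$

Here $\hat\beta$ maximizes $\hat Q$, $\beta_0$ is its population counterpart and $J$ is the population curvature. Their theorem does not require differentiability. It does require that $d$ be fixed and that $\hat Q$ be locally quadratic up to a vanishing remainder.

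This paper removes both requirements for i.i.d. Lipschitz index criteria, under the conditions of Section 3. The main result is an expansion

$$\log BF=B_T+\sum_{k=1}^L\frac{\kappa_k}{k!}+O_p\Big(T^\epsilon\Big[d\Big(\frac dT\Big)^{(L+1)/4}+\frac dT\Big]\Big),$$

valid for every $L\ge1$ and $\epsilon>0$ when $d\le T^{1-\eta}$. The leading term $B_T$ is the Laplace approximation, and $\kappa_k$ is the $k$th cumulant of the nonquadratic part of $\hat Q$ under a normal distribution. For each $\eta>0$, finitely many terms therefore give a vanishing error. When $d$ is fixed, the result refines the $o_p(1)$ term of the Laplace approximation in steps of about $T^{-1/4}$. A second theorem gives the same accuracy with no unknown population quantities.

The setting is narrower than that of Hong and Preston in other respects. Their theorem also allows dependent data, GMM criteria and discontinuous criteria, which are not treated here.

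For smooth criteria the role of the dimension is well studied. Barber, Drton, and Tan (2015) justify the Laplace approximation in generalized linear models when $d^3/T\to0$, up to logarithms. Katsevich (2024) reaches $d^2/T\to0$ and shows that the uncorrected formula cannot in general go further. The closest result is that of Katsevich and Katsevich (2026), whose expansion of the log integral remains accurate arbitrarily near the boundary $d/T\to0$. Its terms and remainder involve high-order derivatives of the criterion, so it does not apply to a criterion with a kink.

For nonsmooth criteria, the available theory describes the regime in which the quasi-posterior is nearly normal. Chernozhukov and Hong (2003) treat fixed $d$. Belloni and Chernozhukov (2009) let $d$ grow, but require the quadratic remainder to vanish uniformly on a ball of radius proportional to $(d/T)^{1/2}$. The population cubic term alone can be of order $(d^3/T)^{1/2}$ on that ball. Tang and Yang (2022) and Nava and Sigrist (2026) also rely on local quadratic approximations, while Inoue and Shintani (2018) study selection under weak identification. No earlier result appears to give a vanishing error for a nondifferentiable criterion throughout the range $d\le T^{1-\eta}$.

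Several ingredients are borrowed. Formal cumulant series for a log integral appear in Zwanzig (1954), Shun and McCullagh (1995), and Opper, Paquet, and Winther (2013). The recursion used for the cumulants is that of Nourdin and Peccati (2010), written with the rotation argument in Pisier (1986). Deleting a few observations and expanding in their influence is the cavity method; see Talagrand (2011) and El Karoui et al. (2013). The contribution of this paper is the bound on the remainder, which uses only one derivative of the criterion at every order.

Section 2 defines the criteria and the terms of the expansion. Section 3 states the two theorems. Section 4 applies them to posterior odds, Section 5 gives examples and Section 6 concludes. The theorems are proved in the appendices.

## 2 Index Criteria and Generalized Bayes Factors

Let $w_1,\dots,w_T$ be i.i.d. Each $w_t$ includes a $d\times m$ matrix of regressors $X_t$, and

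$$\hat Q(\beta)=\sum_{t=1}^Tq(w_t,X_t'\beta).$$

The number of indices $m$ is fixed. The dimension $d$, the function $q$, the prior and the law of $w_t$ may all change with $T$. No model is assumed to be correct.

Write $\dot q(w,v)$ for a version of the gradient of $q$ in $v\in\mathbb R^m$, and set

$$H(X,v)=-\frac{\partial}{\partial v'}E[\dot q(w,v)\mid X],\qquad J=E[XH(X,X'\beta_0)X'],\qquad \Delta_T=\sum_{t=1}^TX_t\dot q(w_t,X_t'\beta_0).$$

With $\|\beta\|_J^2=\beta'J\beta$, the remainder $R_T$ is defined on all of $\mathbb R^d$ by

$$\hat Q(\beta)=\hat Q(\beta_0)+(\beta-\beta_0)'\Delta_T-\frac T2\|\beta-\beta_0\|_J^2+R_T(\beta).$$

Let $G_T=\Delta_T+\nabla\log\pi(\beta_0)$. If $R_T$ were zero and $\log\pi$ were linear, the quasi-posterior, whose density is $e^{\hat Q}\pi/BF$, would be

$$\gamma_T=N\big(\beta_0+(TJ)^{-1}G_T,\ (TJ)^{-1}\big),$$

and $\log BF$ would equal

$$B_T=\hat Q(\beta_0)+\frac1{2T}G_T'J^{-1}G_T+\log\pi(\beta_0)-\frac d2\log\frac T{2\pi}-\frac12\log\det J. \tag{2.1}$$

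Define $\kappa_k$ as the $k$th cumulant of $R_T(\beta)$ when $\beta\sim\gamma_T$ and the data are held fixed.

## 3 Large Sample Properties

### 3.1 An expansion to every order

The constants $K\ge1$ and $\eta>0$ below do not depend on $T$.

**ASSUMPTION 1** *The function $\dot q$ is measurable, $|\dot q|\le K$, and for all $v,y\in\mathbb R^m$,*

$$q(w,v+y)-q(w,v)=\int_0^1\dot q(w,v+\alpha y)'y\,d\alpha,\qquad E\big[|\dot q(w,v+y)-\dot q(w,v)|\ \big|\ X\big]\le K|y| .$$

*The matrix $H(X,v)$ exists and is $K$-Lipschitz in $v$. Also $E\Delta_T=0$, and $J$ is positive definite.*

**ASSUMPTION 2** *The dimension satisfies $1\le d\le T^{1-\eta}$. For every unit vector $e$, $E\exp(|X'J^{-1/2}e|^2/K^2)\le2$. Moreover*

$$P\big\{\lambda_{\min}(X'J^{-1}X)<d/K\big\}\le K\exp(-d^{1/K}).$$

**ASSUMPTION 3** *The prior is a probability density on $\mathcal B$, and $\mathcal B$ contains the ball $\|\beta-\beta_0\|_J\le1/K$. On this ball $\log\pi$ is twice differentiable, with Hessian between $-KJ$ and $KJ$. In addition $|J^{-1/2}\nabla\log\pi(\beta_0)|\le K\sqrt d$ and $|\log\pi(\beta_0)-\frac12\log\det J|\le Kd$.*

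**ASSUMPTION 4** *For each $\delta>0$ there is an $\epsilon_0>0$ such that, with probability approaching one, $\hat Q(\beta)\le\hat Q(\beta_0)-\epsilon_0T$ for all $\beta\in\mathcal B$ with $\|\beta-\beta_0\|_J\ge\delta$.*

**Remark:** Assumption 1 allows $\dot q$ to jump. The last part of Assumption 2 is void for bounded $d$. In particular, the choice $m=d$ and $X=I$ removes the index restriction when $d$ is fixed. Assumption 4 is the identification condition of Hong and Preston. Their stochastic equicontinuity condition is not imposed.

**THEOREM 1** *Under Assumptions 1–4, for all fixed integers $k,L\ge1$ and every $\epsilon>0$,*

$$\kappa_k=O_p\big(T^\epsilon d\,(d/T)^{k/4}\big)$$

*and*

$$\log BF=B_T+\sum_{k=1}^L\frac{\kappa_k}{k!}+O_p\Big(T^\epsilon\Big[d\Big(\frac dT\Big)^{(L+1)/4}+\frac dT\Big]\Big). \tag{3.1}$$

*In particular, the remainder is $o_p(1)$ if $d\le T^a$ for some $a<(L+1)/(L+5)$.*

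One term thus suffices for $a<1/3$, three for $a<1/2$, seven for $a<2/3$ and eleven for $a<3/4$. The term $d/T$ accounts for the curvature of the prior. For fixed $d$, under the conditions of Hong and Preston, the first two terms of (2.1) sum to $\hat Q(\hat\beta)+o_p(1)$. In that case $B_T$ is their approximation (1.1).

The proof is in Appendix A. Informally, put $s=(d/T)^{1/2}$. Under the quasi-posterior each index varies by about $s$, so about $Ts$ observations have a kink within reach. Each of them adds a nonquadratic term of size $s$ to $R_T$.

The $k$th cumulant is a sum over $k$-tuples of observations. The index correlations that link $n$ distinct observations cost a factor $d^{1-n}$ on average. Tuples with $n$ distinct members therefore contribute about $(Ts)^ns^kd^{1-n}=ds^{k-n}$. An observation that appears only once is nearly centered, so the leading contribution has $n\le k/2$. This suggests the order $ds^{k/2}$. The difficulty is that the remainder of the series is an average under a measure that can be far from normal. The proof carries out the count using only the fact that this measure lives on a small ball.

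### 3.2 A feasible criterion

The terms in (3.1) involve $\beta_0$ and $J$, and both can be replaced. Let $\beta_*$ be one draw from the quasi-posterior, and let $h=(d/T)^{1/4}$. With $e_i$ the $i$th coordinate vector of $\mathbb R^m$, let $\hat H_t$ be the symmetric part of the matrix whose $i$th column is

$$\frac{\dot q(w_t,X_t'\beta_*-he_i)-\dot q(w_t,X_t'\beta_*+he_i)}{2h}.$$

Put $\hat J=T^{-1}\sum_tX_t\hat H_tX_t'$. Define $\hat R_T$, $\hat\gamma_T$, $\hat B_T$ and $\hat\kappa_k$ as in Section 2, with $(\beta_*,\hat J)$ in place of $(\beta_0,J)$ everywhere, including in $\Delta_T$ and $G_T$. The proposed criterion is

$$IC_L=\hat B_T+\sum_{k=1}^L\frac{\hat\kappa_k}{k!}.$$

**THEOREM 2** *Under Assumptions 1–4, $IC_L$ is well defined with probability approaching one. For every fixed $L\ge1$ and $\epsilon>0$, jointly over the sample and the draw,*

$$\log BF=IC_L+O_p\Big(T^\epsilon\Big[d\Big(\frac dT\Big)^{(L+1)/4}+\frac dT\Big]\Big).$$

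The function $\hat R_T$ is a sum of $T$ known functions of the indices $X_t'\beta$. Hence $\hat\kappa_k$ is a sum of $T^k$ joint cumulants, each determined by normal integrals of dimension at most $km$, however large $d$ is.

## 4 Posterior Odds and Nonnested Models

Consider two models, indexed by $i=1,2$, that are fitted to the same sample and each satisfy Assumptions 1–4. Let $P_1,P_2>0$ be fixed prior weights, and let $OR=P_1BF_1/(P_2BF_2)$. If $d_1,d_2\le T^a$ with $a<(L+1)/(L+5)$, Theorem 2 gives

$$\log OR=\log(P_1/P_2)+IC_{L,1}-IC_{L,2}+o_p(1).$$

The criterion therefore recovers the odds up to a factor tending to one, whether or not the models are nested.

In fixed dimension, Hong and Preston show that posterior odds need not select the smaller of two equally good nonnested models. The reason is the fluctuation of order $\sqrt T$ studied by Vuong (1989) and Sin and White (1996). A coarse consequence of Theorem 1 shows when this conclusion changes. Let $D_t$ be the difference between the two criteria for observation $t$, each evaluated at its own $\beta_0$.

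**COROLLARY 1** *Let both models satisfy Assumptions 1–4, with $ED_t=0$, $ED_t^2\to\omega^2>0$ and $E|D_t|^3\le K$. Suppose that $d_2\le(1-1/K)d_1$ and $(d_1-d_2)\log T/\sqrt T\to\zeta\in[0,\infty]$. Then $P(OR<1)\to\Phi(\zeta/(2\omega))$. The smaller model is thus selected consistently if and only if $\zeta=\infty$.*

*Proof.* Assumptions 1–3 give $G_T'J^{-1}G_T/T=O_p(d)$. Theorem 1 with $\epsilon<\eta/4$ then gives $\log BF=\hat Q(\beta_0)-\frac d2\log T+O_p(d)$ for each model. Hence $\log OR=\sum_tD_t-\frac12(1+o_p(1))(d_1-d_2)\log T$. Lyapunov's central limit theorem completes the proof. ■

## 5 Examples

### 5.1 Quantile regression

Take $m=1$, $X=x$ and $q(w,v)=-(y-v)(\tau-1\{y<v\})$. Let $\beta_0$ maximize the population criterion; the conditional quantile need not be linear. Assumption 1 holds if the conditional density $f(y\mid x)$ is bounded and Lipschitz in $y$, and $J=E[f(x'\beta_0\mid x)xx']$ is positive definite.

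Suppose the eigenvalues of $J$ are bounded above and away from zero. The conditions on the regressors then hold, for instance, when $x$ consists of an intercept and independent, standardized, uniformly sub-Gaussian variables. These may be discrete. A standard normal prior satisfies Assumption 3 if $|\beta_0|^2=O(d)$.

Assumption 4 is automatic. For small $\delta$, the mean of $\hat Q(\beta)-\hat Q(\beta_0)$ is at most $-T\delta^2/4$ on the sphere $\|\beta-\beta_0\|_J=\delta$. By symmetrization and contraction (Ledoux and Talagrand (1991)), its deviation from the mean is uniformly $O_p(\sqrt{Td})=o_p(T)$ there. Concavity extends the bound outward.

In this example $\hat J$ is the kernel estimator of Powell (1991). Let $\tilde\beta$ be the mean of $\hat\gamma_T$, and put $\sigma_t^2=x_t'(T\hat J)^{-1}x_t$ and $z_t=|y_t-x_t'\tilde\beta|/\sigma_t$. For a uniform prior,

$$IC_1=\hat Q(\tilde\beta)+\frac d2-\sum_t\sigma_t\big[\Phi'(z_t)-z_t\Phi(-z_t)\big]+\log\pi(\beta_*)-\frac d2\log\frac T{2\pi}-\frac12\log\det\hat J .$$

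### 5.2 Other losses and several indices

With the same density condition, the smoothness requirements of Assumption 1 hold for $q=-\rho(y-v)$ whenever $\rho$ is Lipschitz and $\rho'$ has bounded variation. Indeed $H(x,v)=\int f(v+e\mid x)\,d\rho'(e)$. This covers Huber's loss and the nonconvex loss $\min(|e|,1)$. For nonconvex losses, Assumption 4 must be checked separately. Taking $m>1$ allows panels with $m$ periods and dependence within units, subject to Assumption 2.

## 6 Conclusion

For i.i.d. Lipschitz index criteria satisfying Assumptions 1–4, finitely many normal cumulants correct the Laplace approximation up to a vanishing error when $d\le T^{1-\eta}$. Neither differentiability nor concavity is needed, and the corrected criterion can be computed without knowledge of population quantities. The paper does not show that the number of terms is minimal. The regime in which $d$ is proportional to $T$, and the case of discontinuous moment conditions, are left open.

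## A Proof of Theorem 1

The lemmas are stated in the generality needed for Appendix B. Throughout, $T$ is large. Constants $C$ may depend on $K,m,\eta,\epsilon$ and on the orders of the expansions and moments used, but not on $d$ or $T$. A term is *negligible* if it is $O(T^{-p})$ for every $p$.

### A.1 Notation and localization

Both theorems are invariant under linear reparametrization, so take $J=I$. Put

$$s=(d/T)^{1/2},\qquad \ell=\log T,\qquad \beta=\beta_0+su,\qquad g_t=X_t\dot q(w_t,X_t'\beta_0),\qquad H_0=H(X,X'\beta_0).$$

Then $T^{-1/2}\le s\le T^{-\eta/2}$ and $Ts^2=d$. Functions of $\beta$ are regarded as functions of $u$. Let $\chi(u)=\min\{1,(\ell^2+1-|u|)_+\}$.

Let $u_*$ be a point of the support of $\chi$, and let $\beta_*=\beta_0+su_*$. Theorem 1 uses only $u_*=0$. Let $\log\pi_*$ be the tangent plane of $\log\pi$ at $\beta_*$, and put

$$c=\frac sd\big(\Delta_T+\nabla\log\pi(\beta_*)\big),\qquad \gamma=N(c,I/d).$$

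Completing the square gives

$$e^{\hat Q(\beta)}\pi_*(\beta)\,d\beta=e^{B_*+R_T(u)}\gamma(du),\qquad B_*=\hat Q(\beta_0)+\log\pi_*(\beta_0)+\frac d2|c|^2-\frac d2\log\frac T{2\pi}. \tag{A.1}$$

When $u_*=0$, $B_*=B_T$ and $\gamma$ is $\gamma_T$.

By Assumptions 1–3, $|c|\le|\Delta_T|/\sqrt{Td}+C$, and the right side has bounded moments of every order. Hence the event $\mathcal E$ on which $\sum_t\|X_t\|^2\le T^3$ and $|c|\le\ell^{1/3}$ for all $u_*$ has probability approaching one.

Call $R$ *admissible* if $R(u)=\sum_tr(w_t,u)+d|u|^2/2$, where $r$ may depend on $u_*$ and has the following properties. It is a function of $w$ and $X'u$ that vanishes at $u=0$. Along every segment it is the integral of $\nabla r=sX\dot r(w,X'u)$. Finally, with $N_v=1+|v|+|X'u_*|$,

$$|\dot r(w,v)|\le CN_v,\qquad E[|\dot r(w,v)|\mid X]\le CsN_v,\qquad \big|E[\dot r(w,v)\mid X]+sH_0v\big|\le Cs^{3/2}N_v^2. \tag{A.2}$$

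By Assumption 1, $R_T$ is admissible, with $\dot r(w,v)=\dot q(w,X'\beta_0+sv)-\dot q(w,X'\beta_0)$. On $\mathcal E$, every admissible $R$ satisfies $|\nabla R(u)|\le T^4(1+|u|)$.

Call $R$ *localized* if

$$\int\chi e^{-R}d\gamma\le e^{d\ell/2}\qquad\text{and}\qquad\int_{\ell^2\le|u|\le\ell^2+1}e^Rd\gamma\le e^{-d\ell^3}.$$

Two elementary bounds will be used repeatedly. The second holds on $\mathcal E$, where $|u-c|\ge|u|/2$ for $|u|\ge\ell^2$:

$$\Big(\frac d{2\pi}\Big)^{d/2}\int\chi\,du\le(C\ell^2)^d,\qquad \int_{|u|\ge\ell^2}e^{d|u|^2/16}d\gamma\le\Big(\frac d{2\pi}\Big)^{d/2}\int_{|u|\ge\ell^2}e^{-d|u|^2/16}du\le4^de^{-d\ell^4/32}. \tag{A.3}$$

On $\mathcal E$ the localized functions therefore form a convex set containing $0$. For each of them, the Cauchy–Schwarz inequality gives

$$Z(R):=\int\chi e^Rd\gamma\ge\Big(\int\chi\,d\gamma\Big)^2e^{-d\ell/2}\ge e^{-d\ell}. \tag{A.4}$$

Let $\Pi$ be the probability measure proportional to $\chi e^{\hat Q}\pi$.

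**LEMMA 1** *With probability approaching one, for every $u_*$, $R_T$ is localized and*

$$\log BF=B_*+\log Z(R_T)+O(s^2\ell^4).$$

*The total variation distance between $\Pi$ and the quasi-posterior is $o_p(1)$.*

*Proof.* The summands of $R_T$ satisfy $|r|\le2Ks|X'u|$, $E[|r|\mid X]\le Ks^2|X'u|^2$ and $Er=-s^2|u|^2/2+O(s^3|u|^3)$. The inequality $e^y\le1+y+y^2e^{|y|}$ then gives

$$Ee^{\lambda R_T(u)}\le e^{Cds|u|^3}\qquad\text{for }|\lambda|\le2,\ s|u|\le1. \tag{A.5}$$

This is at most $e^d$ on the support of $\chi$. The density of $\gamma$ is at most $(d/2\pi)^{d/2}$. Fubini's theorem, (A.3) and Markov's inequality now give the first localization bound.

Choose $\delta\le1/K$ so small that the exponent in (A.5) is at most $d|u|^2/32$ for $s|u|\le\delta$. On $\mathcal E$, for $|u|\ge\ell^2$, the density of $\gamma$ is at most $(d/2\pi)^{d/2}e^{-d|u|^2/8}$. The same argument shows that, with probability approaching one,

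$$\int_{\ell^2\le|u|\le\delta/s}e^{R_T+d|u|^2/32}\,d\gamma\le e^{-d\ell^3}. \tag{A.6}$$

In particular $R_T$ is localized.

For $s|u|\le\delta$, Assumption 3 gives $|\log\pi-\log\pi_*|\le Ks^2|u-u_*|^2$. This is $O(s^2\ell^4)$ on the support of $\chi$, and at most $d|u|^2/32$ on the domain of (A.6). By (A.1) and (A.4), that domain contributes a negligible fraction of $e^{B_*}Z(R_T)$ to $BF$. The region $s|u|>\delta$ contributes at most $e^{\hat Q(\beta_0)-\epsilon_0T}$. This fraction is also negligible, since $B_*+\log Z(R_T)\ge\hat Q(\beta_0)-Cd\ell$. ■

### A.2 An exact form of the remainder

Let $\xi\sim N(0,I/d)$. For a measurable function $F$ of polynomial growth, define

$$\mathcal DF(u)=\int_0^{\pi/2}E_\xi\big[\xi\,F\big(c+(u-c)\cos\alpha+\xi\sin\alpha\big)\big]d\alpha .$$

If $\Psi$ is locally Lipschitz, and $\Psi$ and $\nabla\Psi$ are in $L^2(\gamma)$, then

$$\operatorname{Cov}_\gamma(\Psi,F)=\int\nabla\Psi'\,\mathcal DF\,d\gamma. \tag{A.7}$$

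To see this, let $U$ be an independent copy of $\xi$. Put $U_\alpha=U\cos\alpha+\xi\sin\alpha$ and $V_\alpha=U\sin\alpha-\xi\cos\alpha$. Almost surely,

$$\Psi(c+U)-\Psi(c+\xi)=\int_0^{\pi/2}\nabla\Psi(c+U_\alpha)'V_\alpha\,d\alpha .$$

Multiply by $F(c+U)$ and take expectations. Since $(U_\alpha,V_\alpha)$ has the law of $(U,\xi)$ and $U=U_\alpha\cos\alpha+V_\alpha\sin\alpha$, (A.7) follows. No derivative of $F$ is involved.

Define multilinear maps by

$$\Gamma(F_1)=F_1,\qquad\Gamma(F_1,\dots,F_k)=\nabla F_k'\,\mathcal D\Gamma(F_1,\dots,F_{k-1}).$$

For admissible $R$, let $\Gamma_k=\Gamma(R,\dots,R)$ with $k$ arguments, and let $\kappa_k(R)$ be the $k$th cumulant of $R$ under $\gamma$. For $\lambda\in[0,1]$, write $\langle\cdot\rangle_\lambda$ for the mean under $\chi e^{\lambda R}d\gamma/Z(\lambda R)$.

**LEMMA 2** *On $\mathcal E$, if $R$ is admissible and localized, then up to uniformly negligible terms*

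$$\kappa_k(R)=(k-1)!\,\langle\Gamma_k\rangle_0,\qquad\log Z(R)=\sum_{k=1}^L\frac{\kappa_k(R)}{k!}+\int_0^1\lambda^L\langle\Gamma_{L+1}\rangle_\lambda\,d\lambda .$$

*Proof.* Take $\Psi=\chi e^{\lambda R}$ and $F=\Gamma_k$ in (A.7):

$$\langle\Gamma_k\rangle_\lambda=\int\Gamma_k\,d\gamma+\lambda\langle\Gamma_{k+1}\rangle_\lambda+\frac1{Z(\lambda R)}\int e^{\lambda R}\,\nabla\chi'\,\mathcal D\Gamma_k\,d\gamma. \tag{A.8}$$

On the support of $\chi$, $|\mathcal D\Gamma_k|\le T^C$. Since $\lambda R$ is localized, the last term is at most $T^Ce^{d\ell-d\ell^3}$ in absolute value, which is negligible. Iteration gives, up to negligible terms,

$$\partial_\lambda\log Z(\lambda R)=\langle\Gamma_1\rangle_\lambda=\sum_{k=1}^L\lambda^{k-1}\int\Gamma_k\,d\gamma+\lambda^L\langle\Gamma_{L+1}\rangle_\lambda. \tag{A.9}$$

The function $R$ grows at most quadratically. For fixed data and $\lambda$ near zero, (A.9) therefore holds exactly when $\chi$ is replaced by $1$. Comparing Taylor coefficients yields $\int\Gamma_k\,d\gamma=\kappa_k(R)/(k-1)!$. The first claim is now (A.8) at $\lambda=0$. The second follows by integrating (A.9), because $\log Z(0)$ is negligible. ■

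### A.3 The size of the remainder

**LEMMA 3** *Attach independent copies $w_a$ of $w$ to the vertices of a finite forest. To each edge $\{a,b\}$ attach the inner product $I_{ab}$ of a column of $X_a$ and a column of $X_b$. Suppose that*

$$E\Big[|f_a(w_a)|\prod_{i=1}^{\deg a}|X_a'e_i|\Big]\le A_a$$

*for all unit vectors $e_i$. Then $\big|E\prod_af_a(w_a)\prod_{\{a,b\}}I_{ab}\big|\le\prod_aA_a$.*

*Proof.* Use induction on the number of edges, the case of no edges being immediate. Let $a$ be a leaf joined to $b$, with $I_{ab}=x_a'x_b$. The vector $y=E[f_ax_a]$ has norm at most $A_a$. Integrating out $w_a$ deletes $a$ and replaces $f_b$ by $f_b\,x_b'y$. This function satisfies the hypothesis in the smaller forest, with constant $A_aA_b$. ■

**LEMMA 4** *Let $R$ be admissible, and let $u_*$ be either zero or a draw from $\Pi$. For every $k\ge1$ and $\epsilon>0$,*

$$\sup_{0\le\lambda\le1}E\langle\Gamma_k\rangle_\lambda^2\le CT^\epsilon d^2s^k .$$

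*The bound is uniform over $R$ with given constants in (A.2).*

*Proof.* The argument is written for a draw. If $u_*=0$, omit all references to $\Pi$.

*Step 1: Decomposition.* Put $\phi_0(w,u)=s^{-1/2}\big(E[r(w,u)\mid X]+\frac12s^2u'XH_0X'u\big)$. Since $E[XH_0X']=I$,

$$R=\sum_{t=1}^T\bar r_t+R_0,\qquad\bar r_t=r(w_t,\cdot)-E_wr(w,\cdot),\qquad R_0=T\sqrt s\,E_w\phi_0(w,\cdot).$$

Here $E_w$ holds $u_*$ fixed. By (A.2), both $\phi=r$ and $\phi=\phi_0$ have gradients of the form $sX\dot\phi(w,X'u)$. With $v=X'u$, both satisfy

$$|\dot\phi|+|\phi|/s\le CN_v^3,\qquad E\big[|\dot\phi|+|\phi|/s\ \big|\ X\big]\le CsN_v^3. \tag{A.10}$$

By multilinearity, $\langle\Gamma_k\rangle_\lambda^2$ is a sum of $(T+1)^{2k}$ terms

$$\langle\Gamma(F_1,\dots,F_k)\rangle_\lambda\,\langle\Gamma(F_{k+1},\dots,F_{2k})\rangle_\lambda. \tag{A.11}$$

Call the positions $1,\dots,2k$ *slots*, and call the two groups of $k$ slots *chains*. Each slot holds $R_0$ or some $\bar r_t$.

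Fix one term, and let $S$ be the set of indices $t$ that occur in it. Suppose that $n_0$ slots hold $R_0$, that $n_1$ indices occur exactly once, and that $n_2$ indices occur more than once. Then

$$n_0+n_1+2n_2\le2k, \tag{A.12}$$

and at most $CT^{n_1+n_2}$ terms have these counts.

*Step 2: Deleting the observations in $S$.* Let $\Pi_0$, $c_0$ and $\mu_0$ be the versions of $\Pi$, $c$ and the measure behind $\langle\cdot\rangle_\lambda$ in which all summands with $t\in S$ are omitted. The last two are functions of $u_*$. For $z\in[0,s]^S$, put $A_z=\sum_{t\in S}z_tg_t$ and

$$c_z=c_0+A_z/d,\qquad d\mu_z\propto e^{\sum_Sz_t\varphi_t}d\mu_0,\qquad d\Pi_z\propto e^{\sum_Sz_t\psi_t}d\Pi_0,$$

where

$$\varphi_t(u)=g_t'u+\frac\lambda sr(w_t,u),\qquad\psi_t(u)=\frac{q(w_t,X_t'\beta_0+sX_t'u)-q(w_t,X_t'\beta_0)}s .$$

Both functions are bounded in absolute value by $C(1+|X_t'u|+|X_t'u_*|)^2$. The original objects correspond to $z=(s,\dots,s)$.

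Let $\mathcal L_z(F_1,\dots,F_k)$ be the $\mu_z$-mean of $\Gamma(F_1,\dots,F_k)$, with $\mathcal D$ centered at $c_z$. The expectation of (A.11) is $E\mathcal M(s,\dots,s)$, where

$$\mathcal M(z)=\int\mathcal L_z(F_1,\dots,F_k)\,\mathcal L_z(F_{k+1},\dots,F_{2k})\,\Pi_z(du_*).$$

The dependence on $z$ can be moved out of the arguments of the $F_j$. Draw $u_k\sim\mu_0$ and independent $\xi_2,\dots,\xi_k\sim N(0,I/d)$. Given angles $\alpha_2,\dots,\alpha_k\in[0,\pi/2]$, set

$$u_{j-1}=c_0+(u_j-c_0)\cos\alpha_j+\xi_j\sin\alpha_j,\qquad\tau_j=\tan(\alpha_j/2)\in[0,1].$$

Replacing $c_0$ by $c_z$ in this recursion amounts to adding $\tau_jA_z/d$ to $\xi_j$. Shifting the normal variables back gives

$$\mathcal L_z(F_1,\dots,F_k)=\int_{[0,\pi/2]^{k-1}}E_{u_k,\xi}\Big[W_z\,F_1(u_1)\prod_{j=2}^k\nabla F_j(u_j)'\Big(\xi_j-\frac{\tau_jA_z}d\Big)\Big]d\alpha, \tag{A.13}$$

$$W_z=\frac{d\mu_z}{d\mu_0}(u_k)\prod_{j=2}^k\exp\Big(\tau_jA_z'\xi_j-\frac{\tau_j^2|A_z|^2}{2d}\Big).$$

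Write $\Pi_z=(d\Pi_z/d\Pi_0)\Pi_0$ and draw $u_*$ from $\Pi_0$. Then $u_*$, the $u_j$ and the $\xi_j$ are jointly independent of $(w_t)_{t\in S}$.

The measures $\mu_0$ and $\Pi_0$ live on $|u|\le\ell^2+1$. Hence $\varphi_t(u_k)$, $\psi_t(u_*)$ and $g_t'\xi_j$ are sub-exponential with scale $C\ell^4$, while $s\ell^4\to0$. The variables $|g_t|^2/d$ have bounded moments, and negative powers of the normalizing constants are bounded by Jensen's inequality. It follows that $W_z$, $d\Pi_z/d\Pi_0$ and their $z$-derivatives of any fixed order have $L^p$ norms at most $C\ell^C$, for each fixed $p$ and uniformly in $z$. The factor in (A.13) belonging to any one slot, and its $z$-derivatives, have $L^p$ norms at most $CT\ell^C$.

Taylor's theorem at $z=0$ and Hölder's inequality now give

$$E\mathcal M(s,\dots,s)=\sum_{|\nu|<M}\frac{s^{|\nu|}}{\nu!}E\,\partial^\nu\mathcal M(0)+O(s^MT^{2k}\ell^C).$$

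Fix $M$ so large that the errors, summed over all terms (A.11), are $O(T^{-k})$.

Suppose that $t$ occurs exactly once and $\nu_t=0$. Then $w_t$ enters $\partial^\nu\mathcal M(0)$ only through its slot, and it does so linearly in $\bar r_t$. Since $\bar r_t$ and $\nabla\bar r_t$ have mean zero for each $u$ and $u_*$, the expectation vanishes. Only multi-indices with

$$|\nu|\ge n_1 \tag{A.14}$$

remain.

*Step 3: Connecting the observations.* Split each $\bar r_t$ into its two parts. Represent every $E_w$, including those in $R_0$, by a fresh independent copy of $w$. Apart from the factor $(T\sqrt s)^{n_0}$, this gives boundedly many terms in which every slot holds a function $\phi(w_a,\cdot)$ obeying (A.10). Call the distinct $w_a$ that occupy slots *vertices*. Their number $n$ satisfies

$$n\ge n_0+n_1+n_2. \tag{A.15}$$

Assume for now that $d\ge T^{\epsilon/(4k)}$. Consider a slot $j\ge2$ of the first chain whose vertex has not appeared earlier in that chain. The second chain is treated in the same way. Let $Y$ collect the columns of the distinct earlier vertices, and let $P_j$ be the orthogonal projection onto their span.

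By induction, $\Gamma(F_1,\dots,F_{j-1})(u)$ depends on $u$ only through $P_ju$. The component of $\xi$ orthogonal to this span is independent of $P_j\xi$ and has mean zero, so

$$\mathcal D\Gamma(F_1,\dots,F_{j-1})=P_j\,\mathcal D\Gamma(F_1,\dots,F_{j-1}).$$

Thus $\nabla F_j(u_j)'$ may be replaced by $\nabla F_j(u_j)'P_j$ in (A.13), for all such $j$ and all $z$.

Write $Y'Y/d=D+O$, where $D$ consists of the diagonal blocks $X_a'X_a/d$. Form $D^-$ by inverting each block whose least eigenvalue is at least $1/K$, and setting the other blocks to zero. The entries of $O$ have $L^p$ norms at most $Cd^{-1/2}$. By this and Assumption 2, $D^-=D^{-1}$ and $\|O\|\le d^{-1/3}$ outside an event of negligible probability. Since $\|Y\|^2/d$ has bounded moments, the matrix

$$\tilde P_j=\frac1d\,Y\sum_{i<M'}(-D^-O)^iD^-\,Y'$$

differs from $P_j$ by $O(d^{-M'/3})$ in each $L^p$. Neither matrix depends on $z$. For a large fixed $M'$, Hölder's inequality shows that replacing every $P_j$ by $\tilde P_j$ changes the total by $O(T^{-k})$.

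After this replacement, the factor of slot $j$ begins with $s\,\dot\phi'X_a'Y/d$, where $a$ is its vertex. Every term in its expansion therefore contains a normalized inner product $x_a'x_b/d$ that links $a$ to an earlier vertex $b$. These links connect all vertices of each chain. Their union has at most two components, so it contains a forest with at least $n-2$ edges.

*Step 4: Integrating along the forest.* Expand $\partial^\nu\mathcal M(0)$ by the product rule. The derivatives of the reciprocal normalizing constants at $z=0$ are polynomials in moments of the $\varphi_t$ under $\mu_0$ and of the $\psi_t$ under $\Pi_0$. Represent these moments by further independent draws from $\mu_0$ and $\Pi_0$. The integrand becomes a sum of boundedly many products. Each consists of $s^{2k}$, a bounded function of the angles, and boundedly many factors of the following kinds:

1. for each slot, $\phi(w_a,u_j)/s$ or a component of $\dot\phi(w_a,X_a'u_j)$;
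2. factors that involve only one vertex or one member of $S$, namely entries of $D^-$, components of $\dot q(w_t,X_t'\beta_0)$ and of $X_a'\xi_j$, and values of $\varphi_t$ and $\psi_t$ at the draws;
3. normalized inner products $x_a'x_b/d$ of columns belonging to vertices or members of $S$.

Keep the inner products that form the forest. Rewrite every other one as

$$x_a'x_b/d=E_\iota[(x_a'e_\iota)(x_b'e_\iota)],$$

where $e_\iota$ is a fresh, uniformly chosen coordinate vector of $\mathbb R^d$.

Now condition on the observations outside $S$, the angles, and all auxiliary vectors, that is, the draws, the $\xi_j$ and the $e_\iota$. Apart from $s^{2k}$ and the forest edges, the product has the form $\prod_af_a(w_a)$ with independent $w_a$. Members of $S$ that occupy no slot are added to the forest as isolated points.

Let $\Lambda$ be one plus the largest norm among the auxiliary vectors and the points $u_j$. Its $L^p$ norms are at most $C\ell^2$. Each $|f_a|$ is bounded by $C\prod_y(1+|X_a'y|)^C$, where $y$ ranges over these boundedly many vectors. If $a$ is a vertex, apply the second bound of (A.10) to one of its slot factors, and bound its other factors by functions of $X_a$. This shows that $E[|f_a|\mid X_a]$ obeys the same bound multiplied by $s$.

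By Assumption 2, Lemma 3 applies with $A_a=Cs\Lambda^C$ for the $n$ vertices and $A_a=C\Lambda^C$ for the remaining points. Each forest edge carries a factor $1/d$. The expectation of each product is therefore at most, in absolute value,

$$C\ell^Cs^{2k}s^nd^{\,2-n}. \tag{A.16}$$

*Step 5: Counting.* Combine (A.14)–(A.16), using $s/d\le1$ and $Ts/d=1/s$. The terms with counts $(n_0,n_1,n_2)$ contribute at most

$$C\ell^C\,T^{n_1+n_2}(T\sqrt s)^{n_0}\,s^{n_1+2k}\,d^2\Big(\frac sd\Big)^{n_0+n_1+n_2}=C\ell^Cd^2s^{2k-n_2-n_0/2}\le C\ell^Cd^2s^k,$$

where the last step is (A.12). There are boundedly many triples of counts, and $T^{-k}\le s^k$. This proves the lemma when $d\ge T^{\epsilon/(4k)}$.

If $d<T^{\epsilon/(4k)}$, omit the projections in Step 3 and use the empty forest in Step 4. Then (A.16) holds without the factor $d^{2-n}$. The same count gives $C\ell^Cd^{2k}s^k\le CT^\epsilon s^k$. ■

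### A.4 Completion of the proof

Take $u_*=0$ and $R=R_T$. Lemmas 1 and 2 give, with probability approaching one,

$$\log BF=B_T+\sum_{k=1}^L\frac{\kappa_k}{k!}+\int_0^1\lambda^L\langle\Gamma_{L+1}\rangle_\lambda\,d\lambda+O(s^2\ell^4).$$

By Lemma 4 and Minkowski's inequality, the integral is $O_p(T^\epsilon ds^{(L+1)/2})$. This is (3.1). The bound on $\kappa_k$ follows from Lemmas 2 and 4 at $\lambda=0$. Finally, $a+(a-1)(L+1)/4<0$ exactly when $a<(L+1)/(L+5)$. ■

## B Proof of Theorem 2

The idea is to apply Appendix A along the segment that joins $\hat Q$ to its estimated quadratic approximation. By Lemma 1, it suffices to treat a draw $u_*$ from $\Pi$.

*Step 1: The estimated quadratic is admissible.* Let $R_*=R_T-\hat R_T+\hat R_T(\beta_0)$. Then $R_*=\sum_tr_*(w_t,u)+d|u|^2/2$, where $r_*(w,0)=0$ and

$$\dot r_*(w,v)=\dot q(w,X'\beta_*)-\dot q(w,X'\beta_0)-s\hat H(v-X'u_*).$$

Here $\hat H$ is $\hat H_t$ for a generic observation. For fixed $u_*$, Assumption 1 gives

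$$\|\hat H\|\le C/h,\qquad E[\|\hat H\|\mid X]\le C,\qquad\|E[\hat H\mid X]-H_0\|\le C(h+s|X'u_*|).$$

Since $h=\sqrt s$, (A.2) holds. Consequently $R^\theta=\theta R_T+(1-\theta)R_*$ is admissible, uniformly in $\theta\in[0,1]$.

*Step 2: It is localized.* The function $R_*$ is the polynomial

$$R_*(u)=d\,b'u+\frac d2u'(I-\hat J)u,\qquad b=\frac1{Ts}\sum_tX_t\dot r_*(w_t,0).$$

Call $u_*$ *bad* if $|b|>1$ or $\|\hat J-I\|>1/16$. Fix $u_*$ in the support of $\chi$. Step 1 gives $|Eb|+\|E\hat J-I\|\le C\sqrt s\,\ell^4\to0$. For unit vectors $e$ and integers $j\ge2$, it also gives

$$E|e'X\dot r_*(w,0)|^j\le j!\,s\,(C\ell^2)^j,\qquad E|h\,e'X\hat HX'e|^j\le j!\,h\,C^j .$$

Bernstein's inequality states that independent variables with $E|Y_t|^j\le j!\,\sigma A^j$ for all $j\ge2$ satisfy

$$P\Big\{\Big|\sum_t(Y_t-EY_t)\Big|>y\Big\}\le2\exp\Big(-\frac1C\min\Big\{\frac{y^2}{T\sigma A^2},\frac yA\Big\}\Big).$$

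Apply it with $y=Ts/4$ and $y=Th/64$ respectively, and take a union bound over a $1/4$-net of the sphere with at most $9^d$ points. Since $Ts=d/s$, a fixed $u_*$ is bad with probability at most $C9^de^{-Ts/(C\ell^4)}\le e^{-d\ell^2}$.

By (A.1), (A.4) and Lemma 1, with probability approaching one,

$$\Pi(\text{bad})\le2e^{d\ell}\Big(\frac d{2\pi}\Big)^{d/2}\int\chi(u)\,e^{R_T(u)}1\{u\text{ bad}\}\,du .$$

By Cauchy–Schwarz, (A.3) and (A.5), the right side has expectation at most $2e^{d\ell}(C\ell^2)^de^{-d\ell^2/2}\to0$. So the draw is not bad, with probability approaching one, and $IC_L$ is then well defined.

On this event $|R_*(u)|\le d|u|+d|u|^2/32$. On $\mathcal E$ this gives $\int e^{|R_*|}d\gamma\le e^{Cd(1+|c|^2)}\le e^{d\ell/2}$. It also gives $|R_*(u)|\le d|u|^2/16$ for $|u|\ge\ell^2$. By (A.3), $R_*$ is localized, and by convexity so is every $R^\theta$.

*Step 3: Polynomial approximation along the segment.* Put $f(\theta)=\log Z(R^\theta)$ and $p_k(\theta)=\kappa_k(R^\theta)/k!$. Then $p_k$ is a polynomial of degree at most $k$. For a fixed $L'>L$, let $f_1=f-\sum_{k\le L'}p_k$. Lemmas 2 and 4, with Fubini's theorem, give

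$$\|p_k\|_{L^2[0,1]}=O_p(T^\epsilon ds^{k/2}),\qquad\|f_1\|_{L^2[0,1]}=O_p(T^\epsilon ds^{(L'+1)/2}).$$

Define the Taylor remainder $\mathcal Tf=f(1)-\sum_{j=0}^Lf^{(j)}(0)/j!$. It annihilates $p_1,\dots,p_L$. All norms are equivalent on polynomials of bounded degree, so $\mathcal Tp_k=O_p(T^\epsilon ds^{(L+1)/2})$ for $L<k\le L'$.

It remains to bound $\mathcal Tf_1$. Taylor's theorem on intervals of length $\delta\le1$, with the same equivalence of norms, gives

$$\max_{j\le L}\|f_1^{(j)}\|_\infty\le C\big(\delta^{-L-1/2}\|f_1\|_{L^2[0,1]}+\delta\|f_1^{(L+1)}\|_\infty\big).$$

The derivative $f^{(L+1)}$ is a cumulant of $R_T-R_*$, which is bounded by $T^5$ on the support of $\chi$. Hence $\|f_1^{(L+1)}\|_\infty=O_p(T^{5(L+1)})$, whatever the value of $L'$. Take $\delta=T^{-5L-6}$, and then take $L'$ so large that the first term is $O_p(1/T)$. This yields

$$\mathcal Tf=O_p\big(T^\epsilon ds^{(L+1)/2}+1/T\big). \tag{B.1}$$

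*Step 4: Identifying the Taylor coefficients.* By construction, $e^{\hat Q}\pi_*\,d\beta=e^{\hat B_T+\hat R_T}d\hat\gamma_T$. Comparison with (A.1) gives

$$B_*+f(\theta)=\hat B_T+(1-\theta)\hat R_T(\beta_0)+\hat f(\theta),\qquad\hat f(\theta)=\log\int\chi e^{\theta\hat R_T}d\hat\gamma_T .$$

Since $L\ge1$, $\mathcal T\hat f=\mathcal Tf$. At $\theta=1$, Lemma 1 gives $\log BF=\hat B_T+\hat f(1)+O_p(s^2\ell^4)$.

In the coordinate $u$, $\hat\gamma_T$ is $N(\hat J^{-1}(c+b),\hat J^{-1}/d)$. It puts negligible mass on $|u|\ge\ell^2$, and $|\hat R_T(u)|\le T^5(1+|u|^2)$. Therefore $\hat f(0)$ is negligible, and so is $\hat f^{(j)}(0)-\hat\kappa_j$ for $1\le j\le L$. It follows that

$$\log BF=\hat B_T+\sum_{j=1}^L\frac{\hat\kappa_j}{j!}+\mathcal Tf+O_p(s^2\ell^4).$$

The theorem now follows from (B.1). ■
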